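# On the Sharp Threshold for Ising Model Selection from Pairwise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Obuchi and Kabashima analyzed Lasso for Ising model selection on tree-like graphs in the paramagnetic phase, and asked what happens beyond it. We show that on tree-like graphs their condition is the exact limit of every estimator that relies on pairwise correlations known to a fixed entrywise accuracy. Let the degrees be at most $d\ge4$ and the couplings at most $\theta$ in magnitude. If $(d-1)\tanh\theta\le1$, Lasso recovers the signed graph from an optimal $O(\theta_{\min}^{-2}\log p)$ samples, with no incoherence assumption. If $(d-1)\tanh\theta>1$, there are models with different graphs, couplings bounded away from zero and arbitrarily large girth whose correlation matrices are arbitrarily close in every entry. For $d\ge5$ they can be taken ferromagnetic. In contrast, we prove that Lasso with post-thresholding recovers the periodic cubic lattice from $O(\log p)$ samples in every dimension and at every positive temperature, including the critical point and the ordered phase.

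## 1 Introduction

The zero-field Ising model on a graph $G=(V,E)$ with $p$ vertices is the distribution

$$
\mathbb P(x)=\frac1Z\exp\Big\{\sum_{(r,s)\in E}\theta_{rs}x_rx_s\Big\},\qquad x\in\{-1,+1\}^V. \tag{1}
$$

Ising model selection asks for $E$, given $n$ independent samples. For bounded degrees, and couplings bounded above and below in magnitude, $O(\log p)$ samples suffice at every temperature [4, 20]. The estimators that achieve this use statistics of higher order. Many estimators used in practice see only the matrix of pairwise correlations. They include Lasso, the graphical Lasso, and the mean-field and Bethe inversions of statistical physics [15].

Meng, Obuchi and Kabashima [12] studied Lasso on tree-like graphs in the paramagnetic phase, which for $d$-regular graphs means $(d-1)\tanh\theta<1$. They also observed numerically that it succeeds on the square lattice at high temperature. Their first open question is whether Lasso remains consistent on general graphs beyond the paramagnetic phase. Pairwise correlations are sufficient statistics for (1), so one might expect that if Lasso fails there, a better inversion formula would succeed. We show that no such formula can tolerate a fixed entrywise error. We also show that on lattices Lasso needs no correction.

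### 1.1 Our Contributions

(a) For $(d-1)\tanh\theta\le1$, equality included, Lasso recovers all sufficiently tree-like models from correlations known to accuracy $c\,\theta_{\min}$. The resulting sample size is optimal up to an absolute constant. (Theorem 1)

(b) For every $d\ge4$ and every $\theta$ with $(d-1)\tanh\theta>1$, no fixed accuracy suffices for any estimator, whatever its running time. For $d\ge5$ this holds even for ferromagnets. Thus there is a sharp threshold, and Lasso attains it. (Theorem 2 and Corollary 1)

(c) On the lattice $(\mathbb Z/L\mathbb Z)^D$ with uniform coupling $\theta$, Lasso with post-thresholding is consistent with $O(\log p)$ samples for every $D$ and every $\theta>0$. (Theorem 3)

*Remark* 1: By (b) and (c), long-range order alone does not defeat linear regression. The obstruction in (b) comes from ordered regions whose magnetization is too small to show in any single correlation. Such regions act as latent variables, although every spin is observed.

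### 1.2 Related Works

Lasso for Ising models was studied by the replica method in [11], and then in [12]. The analysis in [12] uses the Bethe formula for the inverse covariance matrix. That formula is exact on trees, where the inverse is supported on the graph [10]. On graphs with cycles it has an error, which our Lemma 1 controls. The linearity of a spin's conditional mean given two neighbors is exploited in [22]. Anandkumar et al. [1] obtained logarithmic sample complexity under correlation decay by conditional independence tests.

Bento and Montanari [2] showed that several particular algorithms fail for couplings above a constant multiple of $1/d$. Recovering parameters from sufficient statistics is computationally hard in general [5, 13]. Theorem 2 is information-theoretic, applies to all algorithms, and identifies the exact threshold. Jayakumar et al. [9] recently learned Ising models from tables of moments with dimension-free accuracy, using an order that grows with the interaction strength, and asked for lower bounds on the order. Theorem 2 shows that order two is insufficient in their model.

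The use of a large regular graph as a single collective spin is due to Sly [17] and Sly and Sun [18]. We derive the version we need from Montanari, Mossel and Sly [14]. Theorem 3 uses reflection positivity [7]. Applying it to the inverse covariance is in the spirit of the spectral representations of field theory [8]. Multiplying the Lasso optimality conditions by an approximate inverse is the device behind the debiased Lasso [19].

### 1.3 Notations

We write $\mathcal N(r)$ for the neighborhood of $r$, $C=\mathbb E[xx^T]$ and $K=C^{-1}$. For a matrix $A$, $A_s$ is its $s$-th row and $\|A\|_{\max}=\max_{r,s}|A_{rs}|$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

Given $d\ge3$ and $\theta>0$, let $\varphi(\psi)=\operatorname{artanh}(\tanh\theta\tanh\psi)$ and

$$
\psi_0=\infty,\qquad \psi_{k}=(d-1)\varphi(\psi_{k-1}),\qquad \delta_k=\tanh\big(d\,\varphi(\psi_{k-1})\big). \tag{2}
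$$

The function $\varphi$ is odd, increasing, and strictly concave on $[0,\infty)$, with $\varphi'(0)=\tanh\theta$. Hence $\psi_k$ decreases to a limit $\psi_\infty$, which is zero exactly when $\theta\le\theta_c:=\operatorname{artanh}\frac1{d-1}$. Put $m(\theta)=\tanh\psi_\infty$. Then $m(\theta)\to0$ as $\theta\downarrow\theta_c$, and $\lim_k\delta_k\le2m(\theta)$.

## 2 Problem Setup

**Definition 1** (*tree-like models*). A graph is *$k$-tree-like* if each vertex lies on at most one cycle of length at most $2k+1$. The class $\mathcal M(d,k,\theta_{\min},\theta)$ consists of all models (1), of any size, on $k$-tree-like graphs of maximum degree at most $d$, with $\theta_{\min}\le|\theta_{rs}|\le\theta$ on every edge.

Graphs of girth greater than $2k+1$ are $k$-tree-like. For fixed $d$ and $k$, so is a random $d$-regular graph, with probability tending to one.

**Definition 2** (*robust learning*). An estimator maps correlation matrices to signed graphs. It learns a class of models *with tolerance* $\tau$ if, for every model in the class, it returns the true signed graph on every input $\hat C$ with $\|\hat C-C\|_{\max}\le\tau$. It learns the class *robustly* if this holds for some $\tau>0$ independent of $p$.

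By Hoeffding's inequality, the sample matrix $\hat C=\frac1n\sum_ix^{(i)}(x^{(i)})^T$ is within $\tau$ of $C$ with probability at least $1-\varepsilon$ when

$$
n\ge2\tau^{-2}\log(p^2/\varepsilon). \tag{3}
$$

So robust learning implies model selection consistency with $O(\log p)$ samples.

The Lasso estimate at vertex $r$ is $\hat\theta_{rs}=-u_s$ for $s\ne r$, where

$$
u\in\operatorname*{arg\,min}_{u\in\mathbb R^V,\ u_r=1}\Big\{\tfrac12u^T\hat Cu+\lambda\|u\|_1\Big\}. \tag{4}
$$

For the sample matrix, this is $\ell_1$-regularized least squares regression of $x_r$ on the other spins. Our results hold for every minimizer. *Without post-thresholding*, the estimated signed neighborhood consists of the nonzero $\hat\theta_{rs}$ with their signs. *With post-thresholding* at $\xi$, only those with $|\hat\theta_{rs}|>\xi$ are kept.

## 3 Main Results

### 3.1 Preliminary Results

The population regression coefficient of $x_r$ on $x_s$ is $-K_{rs}/K_{rr}$. We first give two results on the inverse of $C$.

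**Lemma 1.** *Let $d\ge3$ and $(d-1)\tanh\theta\le1$. For every model in $\mathcal M(d,k,\theta_{\min},\theta)$ there is a matrix $A$ with the following properties.*

*(a) $A_{rr}\ge1$ and $\|A_r\|_1\le13$ for all $r$.*

*(b) $A_{rs}=0$ for distinct non-adjacent $r,s$, and $\frac13\le-A_{rs}/\theta_{rs}\le3$ for adjacent $r,s$.*

*(c) $\|AC-I\|_{\max}\le c_0d\,\delta_k$, where $c_0$ is an absolute constant.*

*(d) If the girth exceeds $2k+1$, then $A_{rr}-\sum_{s\ne r}|A_{rs}|\ge\alpha:=\dfrac{1-(d-1)\tanh\theta}{1+\tanh\theta}$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Consider the nearest-neighbor model on $(\mathbb Z/L\mathbb Z)^D$ with $D\ge2$, $L\ge3$ and uniform coupling $\theta>0$. Let $e_1$ be the first unit vector and $\kappa=(2D+1)\cosh^2(2D\theta)$. Then $K\preceq\kappa I$, and for every $s\notin\mathcal N(0)\cup\{0\}$,*

$$
|K_{0s}|\ \le\ -K_{0e_1}-\tfrac12\sinh2\theta . \tag{5}
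$$

*Proof.* See Appendix B. ∎

### 3.2 Tree-like Graphs in the Paramagnetic Phase

**Theorem 1.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $d\ge3$, $(d-1)\tanh\theta\le1$ and $0<\theta_{\min}\le\theta$. Set $\lambda=c_1\theta_{\min}$, and let $k$ be sufficiently large in terms of $d,\theta,\theta_{\min}$.*

*(a) Lasso with post-thresholding at $\xi=c_2\theta_{\min}$ learns $\mathcal M(d,k,\theta_{\min},\theta)$ with tolerance $c_3\theta_{\min}$.*

*(b) If $(d-1)\tanh\theta<1$, Lasso without post-thresholding learns the models of girth greater than $2k+1$ in this class with tolerance $c_3\alpha\theta_{\min}$, where $\alpha$ is as in Lemma 1.*

*Remark* 2: By (3), part (a) needs $n=O(\theta_{\min}^{-2}\log p)$ samples, which matches the lower bound of [16]. For couplings of order $1/d$ this is $O(d^2\log p)$, compared with $d^3\log p$ in [12].

### 3.3 Tree-like Graphs beyond the Paramagnetic Phase

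**Theorem 2.** *Let $d\ge4$ and $(d-1)\tanh\theta>1$. There is $\theta_{\min}>0$, depending only on $d$ and $\theta$, such that for every $\tau>0$ and every $g$ there are two models on a common vertex set with the following properties.*

*(a) Both graphs have maximum degree at most $d$ and girth greater than $g$, and all couplings have magnitude in $[\theta_{\min},\theta]$.*

*(b) The graphs differ in exactly one edge.*

*(c) The correlation matrices satisfy $\|C-C'\|_{\max}\le\tau$.*

*If $d\ge5$, all couplings of both models can be taken positive.*

The input $C$ is within $\tau$ of both models, so no estimator learns both with tolerance $\tau$. Together with Theorem 1, this gives the threshold.

**Corollary 1.** *For $d\ge4$ and $\theta>0$, the following are equivalent.*

*(i) $(d-1)\tanh\theta\le1$.*

*(ii) For every $\theta_{\min}\in(0,\theta]$ there is $k$ such that Lasso with post-thresholding learns $\mathcal M(d,k,\theta_{\min},\theta)$ robustly.*

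*(iii) For every $\theta_{\min}\in(0,\theta]$ there is $k$ such that some estimator learns $\mathcal M(d,k,\theta_{\min},\theta)$ robustly.*

*For $d\ge5$, the equivalence also holds for the ferromagnetic subclasses.*

*Remark* 3: The decoder for unknown edge weights in [16] is analyzed through a lower bound on $\|C-C'\|_{\max}$, for models with different graphs, that depends only on the minimum coupling and the maximum neighborhood weight. Theorem 2 shows that no such bound holds in general.

*Remark* 4: Exact correlations do determine the model, and Theorem 2 does not exclude estimators that exploit the finer structure of the sampling error. It excludes every guarantee that rests on dimension-free entrywise accuracy. The proof gives no rate for $\tau$ in terms of $p$.

### 3.4 Lattices at All Temperatures

**Theorem 3.** *For every $D\ge2$ and $\theta>0$ there are $\lambda,\tau,\Delta>0$ such that the following holds for all $L\ge3$. In the model of Lemma 2, let $b=-K_{0e_1}/K_{00}$. If $\|\hat C-C\|_{\max}\le\tau$, then for every $r$,*

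$$
\hat\theta_{rs}\ge b-\tfrac14\Delta\quad\text{for } s\in\mathcal N(r),\qquad|\hat\theta_{rs}|\le b-\tfrac34\Delta\quad\text{for all other } s\ne r.
$$

*Hence post-thresholding at $b-\Delta/2$, or keeping the $2D$ largest coefficients at each vertex, recovers the graph from $O_{D,\theta}(\log p)$ samples.*

*Remark* 5: No decay of correlations is assumed, and the top eigenvalue of $C$ may be of order $p$. For example, the theorem covers the critical three-dimensional model.

## 4 Proof of the Main Results

### 4.1 Proof of Theorems 1 and 3

Both theorems follow by comparing the Lasso solution with an approximate inverse of $C$ whose rows have bounded $\ell_1$ norm.

**Some key results.**

**Lemma 3.** *Let $\hat C$ be a correlation matrix with $\|\hat C-C\|_{\max}\le\tau$, and let $A$ satisfy $\|A_s\|_1\le B$ for all $s$.*

*(a) Suppose that $A_{rr}\ge1$ for all $r$, $\|AC-I\|_{\max}\le\eta$ and $\eta+B\tau\le\lambda/2$. Then $|\hat\theta_{rs}+A_{sr}/A_{rr}|\le5B^2\lambda$ for all $s\ne r$.*

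*(b) Suppose in addition that $A_{ss}-\sum_{t\ne s}|A_{st}|\ge\alpha$ and $\eta+B\tau\le\alpha\lambda/(3B)$. Then $A_{sr}=0$ implies $\hat\theta_{rs}=0$.*

*(c) Suppose instead that $K\preceq\kappa I$, that $(A_s-K_s)C(A_s-K_s)^T\le\eta^2$ for all $s$, and that $\lambda\le1$ and $\tau\le\lambda^2/4$. Then $|\hat\theta_{rs}+K_{sr}/K_{rr}|\le2\kappa(2B\lambda+3\sqrt\kappa\,\eta)$ for all $s\ne r$.*

*Proof.* See Appendix C.1. ∎

**Lemma 4.** *In the model of Lemma 2, for every $\eta>0$ there is a matrix $A$ with $(A_s-K_s)C(A_s-K_s)^T\le\eta^2$ and $\|A_s\|_1\le B$ for all $s$, where $B$ depends only on $D,\theta,\eta$.*

*Proof.* See Appendix C.2. ∎

*Proof of Theorem 1.* Take $A$ from Lemma 1 and set

$$
B=13,\qquad c_1=\frac1{40B^3},\qquad c_2=\frac1{6B},\qquad c_3=\frac{c_1}{6B^2}.
$$

Since $\delta_k\to0$, we may assume that $\eta=c_0d\delta_k$ is at most $\lambda/(6B)$, and at most $\alpha\lambda/(6B)$ in part (b). Lemma 3(a) gives $|\hat\theta_{rs}+A_{sr}/A_{rr}|\le\theta_{\min}/(8B)<\xi$. On non-edges, $A_{sr}=0$. On edges, $-A_{sr}/A_{rr}$ has the sign of $\theta_{rs}$ and magnitude at least $\theta_{\min}/(3B)=2\xi$. This proves (a). Lemma 1(d) and Lemma 3(b) then give (b). ∎

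*Proof of Theorem 3.* Let $\Delta=\sinh(2\theta)/(2\kappa)$. By symmetry and Lemma 2, $-K_{sr}/K_{rr}$ equals $b$ on edges and has magnitude at most $b-\Delta$ on non-edges. Choose $\eta$ with $6\kappa^{3/2}\eta\le\Delta/8$, and take $B$ from Lemma 4. Choose $\lambda\le1$ with $4\kappa B\lambda\le\Delta/8$, and put $\tau=\lambda^2/4$. Lemma 3(c) bounds the error in every coefficient by $\Delta/4$. ∎

### 4.2 Sketch of the Proof for Theorem 2

We first find two finite models with latent spins whose visible correlations agree exactly, although only one of them has an edge between two visible spins $y$ and $y'$. We then replace every spin other than $y,y'$ by the phase of a large ordered graph. Visible spins are replaced by graphs with coupling $\theta$. Latent spins are replaced by graphs with coupling just above $\theta_c$, so that no individual spin is noticeably correlated with their phase. Phases interact through many long paths. A vanishing change in the couplings along the paths then changes the interactions between phases by a constant, and so switches between the two models. Appendix D gives the details.

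**Some key results.** Let $q\in\{3,4\}$. For $s\in\{\pm1\}^{2q}$ write $M=s_1+\dots+s_q$ and $M'=s_{q+1}+\dots+s_{2q}$. Fix $w>0$. Given $\zeta\ge0$ and a finite family $J=(J_h)_{h\in H}$ of vectors in $\mathbb R^{2q}$, define

$$
Q_{\zeta,J}\ \propto\ \exp\Big\{\zeta yy'+wyM+wy'M'+\sum_{h\in H}\sum_{i=1}^{2q}J_{hi}s_hs_i\Big\}. \tag{6}
$$

The spins $y,y',s_1,\dots,s_{2q}$ are *visible*, and the spins $s_h$ with $h\in H$ are *latent*.

**Lemma 5.** *There is a family $J$ with nonzero entries, all positive if $q=4$, with the following property. For every sufficiently small $\zeta>0$ there is $J'$, with the same index set and signs as $J$, such that $Q_{\zeta,J}$ and $Q_{0,J'}$ have the same pairwise correlations among visible spins.*

*Proof.* See Appendix C.3. ∎

**Lemma 6.** *Let $\beta>\theta_c$ and $m=m(\beta)$. For all $N$, $g$ and $\eta>0$ there exist:*

- *a graph $\Gamma$ of maximum degree $d$ and girth greater than $g$;*
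- *vertices $a_1,\dots,a_N$ of degree $d-1$, called ports;*
- *disjoint vertex sets $T_i\ni a_i$, with no edges between different sets;*
- *an odd $\{\pm1\}$-valued function $s$ of the spins outside $\bigcup_iT_i$, called the phase.*

*With coupling $\beta$ on every edge of $\Gamma$, and $F_{a_i}=\mathbb E[x_{a_i}\mid x_{\Gamma\setminus T_i}]$, they satisfy*

$$
\mathbb E|F_{a_i}-ms|\le\eta\ \text{ for all } i,\qquad|\mathbb E[x_us]|\le2m+\eta\ \text{ for all } u\in\Gamma. \tag{7}
$$

*Proof.* See Appendix C.4. ∎

## 5 Conclusion

For tree-like graphs with $d\ge4$, the condition $(d-1)\tanh\theta\le1$ decides whether pairwise correlations of fixed accuracy determine the graph, and Lasso succeeds throughout that range. On uniform cubic lattices, Lasso with post-thresholding succeeds at every temperature.

Three questions remain open. Theorem 2 does not cover $d=3$. We do not know whether the same threshold governs robust learning on all graphs of maximum degree $d$. Finally, (5) bounds the magnitude of the spurious regression coefficients but not their sign. We do not know whether all population regression coefficients of every zero-field ferromagnet are nonnegative.

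## Appendix A. Proof of Lemma 1

**Spatial mixing.** We recall a standard estimate [3, 21], valid for every $\theta$. Consider a model with degrees at most $d$ and couplings at most $\theta$ in magnitude. If two configurations $\omega,\omega'$ on the same vertex set agree at all vertices at distance less than $k$ from $u$, then

$$
\big|\mathbb E[x_u\mid\omega]-\mathbb E[x_u\mid\omega']\big|\le2\delta_k. \tag{8}
$$

Indeed, by [21] both expectations are root magnetizations on the tree of self-avoiding walks from $u$, with pinnings that agree at depths less than $k$. Since $\varphi$ is odd and concave on $[0,\infty)$, we have $|\varphi(a)-\varphi(b)|\le2\varphi(|a-b|/2)$. The same bound holds for the map associated with any weaker or negative coupling. By induction, the effective fields at depth $k-j$ differ by at most $2\psi_j$ for $j<k$. The root fields therefore differ by at most $2d\varphi(\psi_{k-1})$, which gives (8).

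**Definition of $A$.** Fix $r$. Two neighbors of $r$ at distance less than $2k$ in $G-r$ give a cycle through $r$ of length at most $2k+1$, so there is at most one such pair. Thus $\mathcal N(r)$ splits into blocks $S$ of size one or two, at mutual distance at least $2k$ in $G-r$.

Let $\pi_S$ be the law of $x_S$ in the model on $G-r$, and put $h_S=\sum_{a\in S}\theta_{ra}x_a$. Let $P_S$ be the law of $(x_r,x_S)$ proportional to $\pi_S(x_S)e^{x_rh_S}$. Set

$$
v_S=\mathbb E_{P_S}[\operatorname{sech}^2h_S],\qquad g_S=\frac{x_r-\tanh h_S}{v_S}.
$$

An odd function of at most two spins is linear, so $g_S$ is a linear form. Under $P_S$ we have $\mathbb E[g_S\mid x_S]=0$ and $\mathbb E[g_Sx_r]=1$. By spin-flip symmetry, the second identity gives $\mathbb E[g_S\mid x_r]=x_r$. Define the row $A_r$ by

$$
A_rx=x_r+\sum_S(g_S-x_r).
$$

**Parts (a), (b) and (d).** The hypothesis gives $\tanh\theta\le\frac12$ and $d\theta\le\frac32\log3<1.65$. Hence $\frac13\le\operatorname{sech}^22\theta\le v_S\le1$. By the mean value theorem, the coefficient of $x_a$ in $\tanh h_S$ is $\theta_{ra}$ times a number in $[\frac13,1]$. This proves (b). Also,

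$$
1\le A_{rr}\le1+\sum_S\sinh^2(|S|\theta)\le1+\sinh^2(d\theta)<8,
$$

and the off-diagonal entries contribute at most $3d\theta<5$ to $\|A_r\|_1$. This proves (a).

If the girth exceeds $2k+1$, all blocks are singletons. With $t_a=\tanh|\theta_{ra}|$, we get

$$
A_{rr}-\sum_{a\ne r}|A_{ra}|=1+\sum_{a\in\mathcal N(r)}\frac{t_a^2-t_a}{1-t_a^2}=1-\sum_{a\in\mathcal N(r)}\frac{t_a}{1+t_a}\ge\alpha,
$$

which is (d).

**Part (c).** Assume that $r$ is not isolated, the other case being trivial. Let $s\ne r$. At most one block is at distance less than $k$ from $s$ in $G-r$. Call it $S_0$, choosing any block if there is none.

In the model on $G-r$, reveal $(x_s,x_{S_0})$ and then the other blocks one at a time. Applying (8) to each spin in turn shows that the conditional law of a block $S$ is within $|S|\delta_k$ of $\pi_S$ in total variation. So the law of $(x_s,x_{\mathcal N(r)})$ is within $d\delta_k$ of the product of the law of $(x_s,x_{S_0})$ and the laws $\pi_S$, $S\ne S_0$.

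Attach $r$ to both laws by reweighting with $\exp(x_r\sum_Sh_S)\in[e^{-2},e^2]$. The first law becomes the true one. The second becomes a law $P^\circ$ at total variation distance $O(d\delta_k)$ from it.

Under $P^\circ$, given $x_r$, a block $S\ne S_0$ is independent of $x_s$ and has law $P_S(\cdot\mid x_r)$. Therefore $\mathbb E^\circ[(g_S-x_r)x_s]=0$. Summing out these blocks gives a factor that does not depend on $x_r$, so $\mathbb E^\circ[g_{S_0}\mid x_s,x_{S_0}]=0$. Since

$$
A_rx=g_{S_0}+\sum_{S\ne S_0}(g_S-x_r),
$$

we get $\mathbb E^\circ[(A_rx)x_s]=0$. Each pair $(x_r,x_S)$ has law $P_S$ under $P^\circ$, so also $\mathbb E^\circ[(A_rx)x_r]=1$. As $|A_rx|\le13$, part (c) follows. ∎

## Appendix B. Proof of Lemma 2

**Upper bound on $K$.** The vertices split into $2D+1$ independent sets. Given $u\in\mathbb R^V$, choose the one carrying the largest share of $\|u\|_2^2$, and condition on the spins outside it. Its spins become independent, with variances at least $\operatorname{sech}^2(2D\theta)$. Hence $u^TCu\ge\|u\|_2^2/\kappa$.

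**Subdivision.** Let $t=\tanh\theta$. Replace each edge $e=(a,b)$ in the first coordinate direction by a path of two edges through a new spin $z_e$, each with coupling $\operatorname{artanh}\sqrt t$. The law of the original spins is unchanged, and

$$
\mathbb E[z_e\mid x]=\chi(x_a+x_b),\qquad\chi=\frac{\sqrt t}{1+t}.
$$

The residuals $z_e-\chi(x_a+x_b)$ are orthogonal to each other and to all original spins. Their variance is $v=1-2\chi^2(1+C_{0e_1})$. So the inverse covariance $\tilde K$ of the enlarged system has quadratic form

$$
x^TKx+v^{-1}\sum_e\big(z_e-\chi(x_a+x_b)\big)^2.
$$

For original vertices $s\ne0$, this gives

$$
\tilde K_{0s}=K_{0s}+\gamma\,\mathbf 1\{s=\pm e_1\},\qquad\gamma=\frac{\chi^2}v=\frac t{1+t^2-2tC_{0e_1}}\ge\frac t{1-t^2}=\frac{\sinh2\theta}2. \tag{9}
$$

Here we used Griffiths' inequality $C_{0e_1}\ge t$.

**Reflection.** For $c\in\{0,1\}$, consider the reflection $s_1\mapsto c-s_1$ of the enlarged graph. It fixes two layers. Their union $V_0$ separates the other vertices into mirror images $V_+$ and $V_-$, which we index identically. Given the spins on $V_0$, the spin vectors $X_+$ and $X_-$ are independent and identically distributed. Let $f$ be their conditional mean.

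Subtract from $X_\pm$ their least squares linear prediction $f_0$ from the spins on $V_0$. The residuals have covariance

$$
\begin{pmatrix}P&W\\W&P\end{pmatrix},\qquad W=\mathbb E[(f-f_0)(f-f_0)^T]\succeq0.
$$

This matrix is positive definite, and its inverse is the block of $\tilde K$ on $V_+\cup V_-$. Therefore

$$
-\tilde K_{V_+V_-}=\tfrac12\big[(P-W)^{-1}-(P+W)^{-1}\big]\succeq0. \tag{10}
$$

For $1\le j\le L-1$ and $y\in(\mathbb Z/L\mathbb Z)^{D-1}$, put $a_j(y)=-\tilde K_{0,(j,y)}$. Let $b_j(\omega')=\sum_ya_j(y)e^{\mathrm i\omega'\cdot y}$ be its Fourier transform, which is real by symmetry. Restrict (10) to original vertices. It shows that $(b_{i+i'}(\omega'))_{i,i'}$ is positive semidefinite when $i,i'$ range over the integers in $(0,L/2)$, and also when they range over the half-integers in $(0,L/2)$. Hence

$$
b_j\ge0\quad(1\le j\le L-1),\qquad b_j^2\le b_{j-1}b_{j+1}\quad(2\le j\le L-2).
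$$

So $j\mapsto b_j(\omega')$ is convex. Since $b_j=b_{L-j}$,

$$
b_1\ge b_2\ge\dots\ge b_{\lfloor L/2\rfloor}\ge0. \tag{11}
$$

Fourier inversion now gives

$$
|a_j(y)|\le a_j(0)\le a_1(0)=-K_{0e_1}-\gamma.
$$

After a permutation of coordinates, any $s\notin\mathcal N(0)\cup\{0\}$ has the form $(j,y)$ with $j\ne0$. Then $K_{0s}=-a_j(y)$ by (9), which proves (5). ∎

## Appendix C. Proofs of the Key Results

### C.1 Proof of Lemma 3

Let $u$ solve (4) and put $\sigma=(\hat Cu)_r$. For $s\ne r$, optimality gives $|(\hat Cu)_s|\le\lambda$, with $(\hat Cu)_s=-\lambda\operatorname{sign}u_s$ if $u_s\ne0$. Hence, for all $s$,

$$
|A_s\hat Cu-A_{sr}\sigma|\le B\lambda. \tag{12}
$$

(a) We have $\|A\hat C-I\|_{\max}\le\eta+B\tau\le\lambda/2$. The vector $u^\circ=A_r^T/A_{rr}$ is feasible for (4), and $|(\hat Cu^\circ)_s|\le\lambda/2$ for $s\ne r$. By optimality of $u$ and convexity of the quadratic term,

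$$
\lambda\|u\|_1\le\lambda\|u^\circ\|_1-(u-u^\circ)^T\hat Cu^\circ\le\lambda\|u^\circ\|_1+\tfrac\lambda2\|u-u^\circ\|_1.
$$

Thus $\|u\|_1\le3B$, and

$$
|u_s-A_s\hat Cu|\le3B(\eta+B\tau). \tag{13}
$$

By (12) and (13), $|u_s-A_{sr}\sigma|\le\frac52B\lambda$ for all $s$. Taking $s=r$ gives $|\sigma-1/A_{rr}|\le\frac52B\lambda$. Combining the two bounds proves (a).

(b) Suppose that $A_{sr}=0$ and $u_s\ne0$. The optimality conditions give $\operatorname{sign}(u_s)A_s\hat Cu\le-\alpha\lambda$. Then (13) gives $|u_s|\le0$, a contradiction.

(c) Compare $u$ with the $r$-th unit vector in (4). This gives $u^T\hat Cu\le1$ and $\|u\|_1\le2/\lambda$. Hence $|\sigma|\le1$ and $u^TCu\le2$. Write

$$
u_s=K_sCu=A_s\hat Cu-A_s(\hat C-C)u-(A_s-K_s)Cu.
$$

The second term has magnitude at most $B\lambda/2$. The third has magnitude at most $\sqrt2\,\eta$, by Cauchy–Schwarz. Moreover, $|A_{sr}-K_{sr}|\le\sqrt\kappa\,\eta$ because $C\succeq I/\kappa$. With (12), we obtain

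$$
|u_s-K_{sr}\sigma|\le2B\lambda+3\sqrt\kappa\,\eta\quad\text{for all } s.
$$

Eliminate $\sigma$ as in (a), using $K_{rr}\ge1$ and $|K_{sr}|\le\kappa$. ∎

### C.2 Proof of Lemma 4

We use the notation of Appendix B. The Fourier symbol $\mathsf k$ of $K$ takes values in $(0,\kappa]$, and the symbol of $C$ is $1/\mathsf k$. By (9),

$$
\mathsf k(\omega_1,\omega')=\mathsf k_0(\omega')-2\gamma\cos\omega_1-\sum_{j=1}^{L-1}b_j(\omega')\cos j\omega_1,
$$

where $\mathsf k_0\le\kappa$ is the average of $\mathsf k$ over $\omega_1$.

Setting $\omega_1=0$ gives $\sum_jb_j\le\kappa$, so $b_j\le\kappa/j$ for $j\le L/2$ by (11). Parseval's identity, applied in each coordinate direction, then gives for integers $R\ge1$

$$
\sum_{\|s\|_\infty>R}K_{0s}^2\le\frac{2D\kappa^2}R, \tag{14}
$$

with distances taken on the torus. Subtracting $\mathsf k(0,\omega')>0$ from $\mathsf k(\omega_1,\omega')$, and using symmetry among the coordinates, gives the infrared bound

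$$
\mathsf k(\omega)\ge\gamma\max_i|1-e^{\mathrm i\omega_i}|^2. \tag{15}
$$

Choose an integer $\rho$ with $\kappa\rho^{-D}\le\eta^2/4$. If $L<\rho$, take $A=K$, whose rows have $\ell_1$ norm at most $\kappa\rho^D$.

Otherwise, let $K^R$ be $K$ with the entries at $\ell_\infty$ distance greater than $R$ set to zero. Let $\Phi$ be convolution with the uniform probability measure on $\{0,\dots,\rho-1\}^D$, and let $\phi$ be its symbol. Put $A=K^R(I-\Phi)$. Then $\|A_s\|_1\le2\kappa(2R+1)^D$, and

$$
A-K=(K^R-K)(I-\Phi)-K\Phi.
$$

We bound the rows of the two terms in the norm $(uCu^T)^{1/2}$. For $K\Phi$, the squared norm is the average of $\mathsf k|\phi|^2$, which is at most $\kappa\rho^{-D}\le\eta^2/4$. For the first term, (15) gives $|1-\phi|^2/\mathsf k\le D^2\rho^2/\gamma$. By (14), its squared norm is at most $2D^3\kappa^2\rho^2/(\gamma R)$. Since $\gamma\ge\frac12\sinh2\theta$, this is at most $\eta^2/4$ for some $R$ independent of $L$. ∎

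### C.3 Proof of Lemma 5

**Latent spins realize an open set of laws.** We claim that the functions $s\mapsto s_i\tanh(z\cdot s)$, for $z\in(0,\infty)^{2q}$ and $i\le2q$, span the even functions on $\{\pm1\}^{2q}$ modulo constants.

Suppose that an even signed measure $\nu$ of total mass zero annihilates them. The real analytic function $z\mapsto\sum_s\nu(s)\log\cosh(z\cdot s)$ then has zero gradient on an open set, so it is constant. For a nonempty set $I$ of even size, its Taylor coefficient of $\prod_{i\in I}z_i$ is

$$
(\log\cosh)^{(|I|)}(0)\sum_s\nu(s)\prod_{i\in I}s_i.
$$

All odd-order derivatives of $\tanh$ at zero are nonzero. So all even moments of $\nu$ vanish, and $\nu=0$. This proves the claim.

Choose finitely many positive vectors $J_h$ whose functions already span. Enlarge the family so that it is closed under permutations within each half of the coordinates. If $q=3$, also close it under negation of the second half. Under $Q_{0,J}$, the law of $s$ is

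$$
\pi(s)\propto\cosh(wM)\cosh(wM')\prod_h\cosh(J_h\cdot s).
$$

The map $J\mapsto\log\pi$, modulo constants, has surjective derivative at the chosen family. By the submersion theorem, every even law $\pi'$ close enough to $\pi$ is the law of $s$ under $Q_{0,J'}$, for some $J'$ with the same signs as $J$.

**Matching the correlations.** Suppose that a law of the visible spins is invariant under permutations within each half. Its pairwise correlations are then determined by the expectations of

$$
M^2,\quad M'^2,\quad MM',\quad yM',\quad y'M,\quad yy',\quad yM,\quad y'M'. \tag{16}
$$

Put $f=\tanh wM$ and $f'=\tanh wM'$. Under $Q_{0,J'}$, the expectations of (16) are the $\pi'$-expectations of

$$
M^2,\quad M'^2,\quad MM',\quad fM',\quad f'M,\quad ff',\quad fM,\quad f'M'. \tag{17}
$$

For $q\ge3$, $f$ is not proportional to $M$. So $MM',fM',f'M,ff'$ are linearly independent. They are odd in each half, while the other functions in (17) are even in each half.

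Let $q=4$. Then $|M|$ takes the values $0,2,4$, so $1,M^2,fM$ are linearly independent. Hence the constant $1$ and the eight functions (17) are linearly independent. We can therefore add to $\pi$ a linear combination of these nine functions to obtain $\pi'$ of total mass one, whose expectations of (17) equal the $Q_{\zeta,J}$-expectations of (16). This $\pi'$ is even and invariant under permutations within halves, and it tends to $\pi$ as $\zeta\to0$. For small $\zeta$ it is a positive law, and it is realized by some $J'$.

Let $q=3$. The same argument matches the first six expectations. Since $|M|$ takes only two values, $fM$ is an affine function of $M^2$. So it has the same expectation under $\pi'$ and under $Q_{\zeta,J}$. Moreover,

$$
\mathbb E_{Q_{\zeta,J}}[(y-f)M]\ \propto\ \tanh\zeta\cdot\mathbb E_\pi[(1-f^2)Mf']=0,
$$

because $\pi$ is invariant under negation of the second half. Thus the seventh expectation also matches, and so does the eighth by the same argument. ∎

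### C.4 Proof of Lemma 6

There are $d$-regular graphs $G_P$ on $P\to\infty$ vertices with girth tending to infinity and edge expansion bounded below. This is because a random regular graph is an expander with high probability, and exceeds any fixed girth with probability bounded away from zero [6].

Put coupling $\beta$ on $G_P$ and let $\Sigma=\sum_ux_u$. We use two results of [14].

- (Theorem 2.4(II).) Fix $k$. Conditioned on $\Sigma>0$, for all but $o(P)$ centers, the law of the spins in the ball of radius $k$ is within $o(1)$ in total variation of their law under the plus measure $\nu_+$ on the $d$-regular tree.
- (Lemma 4.1.) $\max_j\mathbb P(\Sigma=j)=O(P^{-1/2})$.

Fix $k$ and let $P$ be large. Choose such centers $a_1,\dots,a_N$ at mutual distance greater than $2k+2$. Delete one edge at each to obtain $\Gamma$, and let $T_i$ be the set of vertices at distance less than $k$ from $a_i$ in $\Gamma$. Let $s$ be the sign of the sum of the spins outside $\bigcup_iT_i$, with one more vertex omitted if needed to avoid ties. By the second result, $s=\operatorname{sign}\Sigma$ with probability $1-o(1)$.

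Use (2) with $\beta$ in place of $\theta$. The function $F=F_{a_i}$ is the root magnetization of a $(d-1)$-ary tree given the spins at depth $k$. By monotonicity, $F\le\tanh\psi_k$. Under the plus measure $\nu'$ of the infinite $(d-1)$-ary tree, $F$ has mean $m$. Hence

$$
\mathbb E_{\nu'}|F-m|\le2(\tanh\psi_k-m).
$$

The marginal of $\nu_+$ on this subtree has density at most $e^{2\beta}$ with respect to $\nu'$. The model on $\Gamma$ has density at most $e^{2\beta N}$ with respect to the model on $G_P$. Using spin-flip symmetry, we get

$$
\limsup_{P\to\infty}\mathbb E_\Gamma|F_{a_i}-ms|\le2e^{2\beta(N+1)}(\tanh\psi_k-m).
$$

Now let $u$ be any vertex. With probability $1-o(1)$, uniformly in $u$, the phase equals the sign of the sum of the spins at distance at least $k$ from $u$. By (8) with $\omega'=-\omega$, the conditional mean of $x_u$ given these spins is at most $\delta_k$ in magnitude. So $|\mathbb E_\Gamma[x_us]|\le\delta_k+o(1)$.

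Since $\tanh\psi_k\to m$ and $\lim\delta_k\le2m$, we obtain (7) by taking first $k$ and then $P$ large. ∎

## Appendix D. Proof of Theorem 2

**Construction.** Take $q=3$ if $d=4$, and $q=4$ if $d\ge5$. Let $m=m(\theta)$, and define $w$ by $\tanh w=m\tanh\theta$. Fix $\zeta\le\theta$, $J$ and $J'$ from Lemma 5, and set

$$
\theta_{\min}=\min\{\zeta,\ \theta_c,\ \theta/4\}.
$$

These choices depend only on $d$ and $\theta$.

Given $\tau$, fix $\beta\in(\theta_c,\theta]$ so that $m'=m(\beta)<\tau/4$. Let $\ell$ be a large integer, and put $t_0=\tanh(\theta/2)$, $N=\lceil t_0^{-\ell}\rceil$ and $\eta=1/\ell$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ and are uniform over vertices. The first model is built as follows.

1. For each $i\le2q$, take a graph $\Gamma_i$ from Lemma 6 with coupling $\theta$ and phase $s_i$. For each $h\in H$, take a graph $\Gamma_h$ with coupling $\beta$ and phase $s_h$. Give each enough ports that no port is used twice below.
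2. Add a spin $y$, joined with coupling $\theta$ to one port of each of $\Gamma_1,\dots,\Gamma_q$. Add a spin $y'$, joined in the same way to $\Gamma_{q+1},\dots,\Gamma_{2q}$.
3. Join $y$ to $y'$ with coupling $\zeta$.
4. For each pair $(h,i)$, put $\epsilon_{hi}=J_{hi}/(Nmm')$. Join ports of $\Gamma_h$ to ports of $\Gamma_i$ by $N$ disjoint new paths of length $\ell$. Give each path edge the coupling $\operatorname{artanh}|\epsilon_{hi}|^{1/\ell}$, and negate the first edge of each path if $J_{hi}<0$.

The second model uses the same graphs and paths. It omits step 3 and has $J'$ in place of $J$.

In both models, $|\epsilon_{hi}|^{1/\ell}\to t_0$. So for large $\ell$ all couplings have magnitude in $[\theta_{\min},\theta]$, and they are positive if $q=4$. The spins $y,y'$ have degree at most $q+1\le d$, and ports have degree at most $d$. Every cycle either lies in one of the graphs of step 1 or traverses a whole path. This proves (a) and (b) for large $\ell$.

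It remains to prove (c). Call the interior vertices of the paths *path vertices*, and all other vertices *main vertices*.

**Step 1: replacing the paths by interactions between phases.** The argument is the same for both models, and we write it for the first. Let $\mu_0$ be the model on the main vertices with all paths removed. Summing out the path vertices shows that the true law of the main vertices is

$$
\mu\ \propto\ \mu_0\prod_{\text{paths}}(1+\epsilon_{hi}x_ax_b),
$$

where $a,b$ are the endpoints of the path. Define

$$
\bar\mu\ \propto\ \mu_0\exp\Big\{\sum_{h,i}J_{hi}s_hs_i\Big\}.
$$

We claim that for all main vertices $u,v$,

$$
\mathbb E_\mu[x_ux_v]=\mathbb E_{\bar\mu}[x_ux_v]+o(1). \tag{18}
$$

The sum of $|\epsilon_{hi}|$ over all paths is $O(1)$, so all partial products are bounded. Consider $\mathbb E_{\mu_0}[x_ux_v\prod(1+\epsilon_{hi}x_ax_b)]$. At most two paths end at a port whose set $T$ contains $u$ or $v$. Dropping their factors changes the expectation by $O(1/N)$.

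Condition on all spins outside the sets $T$ of the endpoints of the remaining paths. This fixes $x_u$, $x_v$ and all phases. The endpoints become independent, with means $F_a$, so each remaining factor can be replaced by $1+\epsilon_{hi}F_aF_b$.

Under $\mu_0$, each graph of step 1 is attached to the rest by at most one edge. By spin-flip symmetry, its marginal is therefore the law in Lemma 6. By (7), replacing each $F_aF_b$ by $mm's_hs_i$ changes the expectation by $O(\eta)$ in total. Finally,

$$
(1+J_{hi}s_hs_i/N)^{N-O(1)}=e^{J_{hi}s_hs_i}+O(1/N).
$$

The same estimates apply to the normalizing constant, which is bounded away from zero. This proves (18).

**Step 2: correlations between main vertices.** Let $a$ be the port of $\Gamma_i$ joined to $y$. In the isolated graph $\Gamma_i$, the phase is uniform. Also $\mathbb E[x_a\mid s_i]=\tilde ms_i$, where $|\tilde m-m|\le\eta$ by (7). Thus

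$$
\mathbb E[e^{\theta yx_a}\mid s_i]=\cosh\theta\,\big(1+\tilde m\tanh\theta\cdot ys_i\big),
$$

and likewise for $y'$. So under $\bar\mu$, the joint law of $y,y'$ and the phases converges to $Q_{\zeta,J}$ in the first model and to $Q_{0,J'}$ in the second.

Given $y,y'$ and the phases, the graphs of step 1 are independent under $\bar\mu$. Their conditional laws are the same in both models. The conditional law of $\Gamma_i$ depends only on $(y,s_i)$, with $y'$ in place of $y$ if $i>q$. By spin-flip symmetry, for $u,v\in\Gamma_i$ the conditional means of $x_u$ and of $x_ux_v$ have the forms

$$
c_uy+c'_us_i\qquad\text{and}\qquad c_{uv}+c'_{uv}ys_i.
$$

The coefficients are bounded by one and are common to both models. By Lemma 5, all correlations among $y,y'$ and the vertices of $\Gamma_1,\dots,\Gamma_{2q}$ therefore agree in the two models up to $o(1)$.

The conditional law of $\Gamma_h$ depends only on $s_h$. For $u,v\in\Gamma_h$, the conditional mean of $x_ux_v$ is a constant common to both models. For $u\in\Gamma_h$ and a main vertex $v\notin\Gamma_h$, (7) gives $|\mathbb E_{\bar\mu}[x_ux_v]|\le2m'+\eta$ in both models. With (18), we conclude that

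$$
|C_{uv}-C'_{uv}|\le4m'+o(1)\quad\text{for all main vertices } u,v. \tag{19}
$$

**Step 3: path vertices.** Given the main vertices, the paths are independent. Consider a path from $a$ to $b$ with positive couplings, and put $z=|\epsilon_{hi}|^{1/\ell}$. Let $u,v$ lie on it, with $u$ at distance $j$ from $a$ and at distance $j'$ from $v$. Then

$$
\mathbb E[x_u\mid x_a,x_b]=\frac{z^jx_a+z^{\ell-j}x_b}{1+z^\ell x_ax_b},\qquad\mathbb E[x_ux_v\mid x_a,x_b]=\frac{z^{j'}+z^{\ell-j'}x_ax_b}{1+z^\ell x_ax_b}.
$$

A negative first edge only replaces $x_a$ by $-x_a$, in both models alike.

The first expression is a linear combination of $x_a$ and $x_b$. The second is a linear combination of $1$ and $x_ax_b$. In each, the magnitudes of the two coefficients sum to at most one. Since $z\to t_0<1$ in both models, the coefficients differ between the models by $o(1)$, uniformly in $j$ and $j'$.

Every correlation involving a path vertex is therefore a combination of correlations between main vertices. The coefficients have total magnitude at most one, and they agree in the two models up to $o(1)$. Hence (19) holds for all pairs of vertices. Since $4m'<\tau$, part (c) holds for large $\ell$. ∎
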